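\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\IM}{\mathcal{IM}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{\bf What Latent Nodes Can Imitate: The Order of a Partially Observed Matérn Field\\ From Latent Trees to Completely Positive Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph Matérn field of order $\alpha$ has covariance proportional to $(\kappa^2D+L)^{-\alpha}$. We ask which correlation matrices it can display on $n$ observed nodes when the rest of the network is arbitrary. The answer changes abruptly at $\alpha=1$. Up to closure, every order $\alpha>1$ produces exactly the completely positive correlation matrices, so all these orders are indistinguishable. Order one produces the inverse M-matrices. For $n\ge4$, the orders $\alpha\le1$ form a strictly increasing hierarchy, whose intersection is the set of latent tree models. We prove two quantitative results on this hierarchy. First, the classical path-product inequality for weak correlations improves, at some observed node, by the sharp factor $(1+\alpha)/(2\alpha)$. Second, every correlation matrix of order $\alpha$ is entrywise within $O(\alpha)$ of a latent tree model, uniformly in the graph and its size, and this rate is optimal. No condition is placed on the number of latent nodes or on the strength of their influence.
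\end{abstract}

\section{Introduction}

Networked systems are usually measured at a small part of their nodes. Any model fitted to such measurements therefore describes the observed nodes together with the effect of the unobserved ones. Before a fitted parameter is read as a property of the system, one should know whether the unobserved part could have produced it.

The parameter studied here is the \emph{order} $\alpha$ of a graph Matérn field. Santos, Santos, Rodrigues and Moura~\cite{source} use powers of the covariance as features for detecting seizures and customer churn. They prove that the power $-1/\alpha$ of the observed covariance retains the observed graph when the coupling to the latent nodes is weak. In their experiments the power is learned from data, and its variation across patients is taken as evidence of different dynamical laws.

Partial observation can change the apparent order. In Euclidean space, restricting a Matérn field to a hyperplane lowers its order by $1/2$, because the smoothness $\alpha-d/2$ is preserved~\cite{lindgren}. This suggests the question we address: \emph{can latent nodes also raise the apparent order, and what does a given order imply about the observed correlations if nothing is known about the latent network?}

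We show that latent nodes can imitate every higher order if and only if the true order exceeds one. Each order $\alpha\le1$ imposes its own constraints, which no latent network can remove. Our contributions are the following.
\begin{itemize}
\item \textbf{Collapse above Order One.} All orders $\alpha>1$ generate the same observed correlations, namely the completely positive ones.
\item \textbf{Strict Hierarchy below Order One.} Four observed nodes suffice to separate the model classes of any two orders in $(0,1]$.
\item \textbf{A Sharp Correlation Inequality.} We give an explicit constraint on triples of observed correlations. Its violation bounds the order from below under arbitrary confounding.
\item \textbf{Uniform Tree Structure.} Fields of order $\alpha$ are within $O(\alpha)$ of latent tree models, with no dependence on the dimension. Latent trees are exactly the models compatible with all positive orders.
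\end{itemize}

\section{Related work}

\subsection{Matérn Fields and Latent Nodes}

Matérn fields on graphs were introduced in~\cite{borovitskiy}, following the differential formulation of~\cite{lindgren}. We use the degree-weighted version of~\cite{source}, which is the closest work. Its guarantee concerns a given order and requires a small cross-block in the interaction matrix. Other approaches to latent nodes also restrict them. Latent graphical model selection~\cite{cpw} works with the precision matrix under rank and incoherence conditions, and topology inference from stationary signals~\cite{buciulea} assumes few hidden nodes. The finite fractional Calderón problem of~\cite{li} fixes the graph and recovers a potential. These works recover parameters within a restricted class. We describe the observed laws of the unrestricted class as a function of the order. To our knowledge, this has been done only at order one.

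\subsection{M-Matrices, Ultrametrics and Latent Trees}

At order one, marginalization is Kron reduction~\cite{dorfler}. The observed covariances are inverse M-matrices, that is, covariances of totally positive Gaussian laws~\cite{karlin}. They obey the path-product inequality~\cite{willoughby,johnson}, which Theorem~\ref{thm:three} sharpens for $\alpha<1$. It is also classical that powers of an M-matrix with exponent in $(0,1)$ are M-matrices~\cite{ando}. This gives the inclusions in our hierarchy, but not their strictness.

Nonsingular ultrametric matrices are inverse M-matrices~\cite{dms}, a fact used together with single-linkage clustering in~\cite{luz}. All positive powers of a hierarchical Laplacian on an ultrametric space are again Markov generators~\cite{bgpw}. Theorem~\ref{thm:tree} goes in the converse direction: it produces an ultrametric from an arbitrary graph. The correlation matrices of latent trees are described in~\cite{shiers}.

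\section{Problem formulation}

A \emph{model} consists of a connected graph on $N\ge2$ nodes, with weight matrix $A=A^\top\ge0$, and a parameter $\kappa>0$. With $D={\sf diag}(A\one)$ and $L=D-A$, the Matérn field of order $\alpha>0$ is
\begin{equation}
\mathbf y=\cL^{-\alpha/2}\mathbf x,\qquad \cL:=\kappa^2D+L,\qquad \mathbf x\sim\mathcal N(0,I).
\end{equation}
Its covariance is $C=\cL^{-\alpha}$. We observe the nodes $\cS=\{1,\dots,n\}$ through sensors with unknown positive gains. The observable is thus the correlation matrix $R_{ij}=C_{ij}/\sqrt{C_{ii}C_{jj}}$, $i,j\in\cS$. Multiplying $A$ by a constant does not change $R$, so the stability condition of~\cite{source} can always be arranged. Define
\begin{equation}
\cR_\alpha(n):=\text{closure of the set of all such $R$, over all $N\ge n$, $A$ and $\kappa$.}
\end{equation}
We take the closure because no finite sample separates a nonsingular limit from the models that approximate it.

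\paragraph{Three reference classes.}
A \emph{Stieltjes matrix} is a symmetric positive-definite matrix with nonpositive off-diagonal entries. We compare $\cR_\alpha(n)$ with three compact sets of $n\times n$ correlation matrices.
\begin{itemize}
\item $\cT(n)$ consists of the \emph{latent tree} matrices. The observed nodes are placed at vertices of a finite tree with edge weights in $[0,1]$, and $R_{ij}$ is the product of the weights on the path from $i$ to $j$.
\item $\IM(n)$ is the closure of the set of correlation matrices whose inverse is a Stieltjes matrix.
\item $\CP(n)$ consists of the \emph{completely positive} correlation matrices, $R=BB^\top$ with $B\ge0$ entrywise~\cite{berman}.
\end{itemize}
Every $R\in\IM(n)$ satisfies the path-product inequality
\begin{equation}\label{eq:pp}
R_{jk}\ge R_{ij}R_{ik}\qquad\text{for all }i,j,k.
\end{equation}
For $R\in\cT(4)$, the smallest of $R_{12}R_{34}$, $R_{14}R_{23}$ and $R_{13}R_{24}$ is attained at least twice~\cite[Theorem~2]{shiers}. Hence the \emph{tetrad defect}
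\begin{equation}
\Phi(R):=\min\{R_{12}R_{34},\,R_{14}R_{23}\}-R_{13}R_{24}
\end{equation}
is nonpositive on $\cT(4)$.

\section{The Order Hierarchy under Partial Observability}

\begin{theorem}[Order hierarchy]\label{thm:main}
Let $n\ge4$ and $0<\alpha<\alpha'<1<\alpha''$. Then
\[
\cT(n)\subsetneq\cR_\alpha(n)\subsetneq\cR_{\alpha'}(n)\subsetneq\cR_1(n)=\IM(n)\subsetneq\cR_{\alpha''}(n)=\CP(n).
\]
Moreover, $\bigcap_{\alpha>0}\cR_\alpha(n)=\cT(n)$, and $\Phi_\alpha:=\max_{\cR_\alpha(4)}\Phi$ is positive and strictly increasing on $(0,1]$.
\end{theorem}

Thus latent nodes allow a field of order $1.01$ to imitate any field of any positive order. A field of order $0.5$ cannot imitate all fields of order $0.51$. Four nodes are needed for this separation, since $\cT(3)$ is already described by~\eqref{eq:pp}~\cite{shiers}.

The next result gives an explicit constraint for each order below one.

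\begin{theorem}[Sharp three-point inequality]\label{thm:three}
Let $0<\alpha<1$ and $R\in\cR_\alpha(n)$. There is a node $i$ such that, for all $j,k\ne i$,
\begin{equation}\label{eq:three}
\boxed{R_{jk}\ \ge\ \frac{1+\alpha}{2\alpha}\Big(1-\frac{25}{\alpha}\max\{R_{ij},R_{ik}\}\Big)R_{ij}R_{ik}.}
\end{equation}
For every $n\ge5$, the factor $(1+\alpha)/(2\alpha)$ cannot be increased.
\end{theorem}

The theorem applies to every subset of the observed nodes. Some choice of $i$ is necessary: a Markov chain belongs to every $\cR_\alpha(n)$, and it has equality in~\eqref{eq:pp} across each interior node.

For the last result, call a matrix \emph{ultrametric} if it has the form $\sum_{\mathcal B}u_{\mathcal B}\one_{\mathcal B}\one_{\mathcal B}^\top$ with $u_{\mathcal B}\ge0$, where any two of the sets $\mathcal B$ are nested or disjoint.

\begin{theorem}[Uniform tree approximation]\label{thm:tree}
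There is an absolute constant $K$ with the following property. For every model and every $0<\alpha<1$, there is an ultrametric matrix $U$ with the same diagonal as $C=\cL^{-\alpha}$ such that
\begin{equation}\label{eq:tree}
|C_{ij}-U_{ij}|\le K\alpha\sqrt{C_{ii}C_{jj}}\qquad\text{for all nodes }i,j.
\end{equation}
Furthermore, for every $n\ge4$,
\begin{equation}\label{eq:haus}
\frac{\alpha}{24}\ \le\ \max_{R\in\cR_\alpha(n)}\ \min_{T\in\cT(n)}\ \max_{i,j}|R_{ij}-T_{ij}|\ \le\ K\alpha .
\end{equation}
\end{theorem}

For a fixed model, $C$ simply tends to $I$ as $\alpha\to0$. The content of~\eqref{eq:tree} is that it holds for any size and any condition number, so the correlations need not be small.

\textbf{Remark.} The identification of $\cR_1$ is essentially classical, and the collapse above order one follows from a short construction. The main work concerns $\alpha<1$, where every estimate must be uniform over all latent networks. The proofs are in Appendix~\ref{app:proofs}, except for the sharpness statements, which are in Section~\ref{sec:results}.

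\section{Methodology}\label{sec:method}

As in~\cite{source}, we write a fractional power as an integral of resolvents. For $0<\alpha<1$, let
\begin{equation}
\langle F\rangle:=\frac{\sin\pi\alpha}{\pi}\int_0^\infty t^{-\alpha}F(t)\,dt,\qquad G(t):=(\cL+tI)^{-1},
\end{equation}
so that $C=\langle G\rangle$. We use the signs and the monotonicity of the entries of $G$, which do not deteriorate with the condition number. Each node $i$ has a \emph{scale distribution}, the probability measure
\begin{equation}
\nu_i(dt):=\frac{\sin\pi\alpha}{\pi}\,\frac{t^{-\alpha}G_{ii}(t)}{C_{ii}}\,dt .
\end{equation}
Multiplying $A$ by a constant dilates every $\nu_i$ by that constant.

\paragraph{Three uses of the scale distributions.}
For Theorem~\ref{thm:three}, we pick the node whose distribution sits at the largest scale and compare it with the others by covariance inequalities for convex functions. For Theorem~\ref{thm:tree}, we show that at the scales carrying most of the variance, the correlations of $G(t)$ are near $0$ or $1$. The resulting clusters contract as $t$ decreases, so errors do not accumulate when they merge. For strictness, we show that a slightly higher order allows some variance to be removed at large $t$. There the nodes are almost independent, so the removal increases the tetrad defect.

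\section{Results on Cycles and the Least Order}\label{sec:results}

\subsection{Long Cycles}

Consider the fully observed field of order $\alpha'>0$ on the unweighted cycle with $n\ge5$ nodes. With $\eta=1/(2+2\kappa^2)$,
\[
C\ \propto\ (I-\eta A)^{-\alpha'}=I+\alpha'\eta A+\tfrac12\alpha'(\alpha'+1)\eta^2A^2+O(\eta^3).
\]
As $\kappa\to\infty$, the off-diagonal correlations vanish and, at every node $i$,
\begin{equation}
\frac{R_{i-1,i+1}}{R_{i-1,i}R_{i,i+1}}\longrightarrow\frac{1+\alpha'}{2\alpha'} .
\end{equation}
Taking $\alpha'=\alpha$ proves the sharpness claim in Theorem~\ref{thm:three}. The limit decreases strictly in $\alpha'$, so~\eqref{eq:three} and~\eqref{eq:pp} give an explicit separation.

\begin{corollary}
Let $0<\alpha\le1$, $\alpha'>\alpha$ and $n\ge5$. For all large $\kappa$, the correlation matrix of the field of order $\alpha'$ on the $n$-cycle lies outside $\cR_\alpha(n)$.
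\end{corollary}

\subsection{The Four-Cycle}\label{sec:four}

On the unweighted four-cycle with $\kappa=1$, the eigenvalues of $\cL$ are $2,4,4,6$. For $0<\alpha\le1$ we have $C_{11}\le2^{-\alpha}$ and $C_{12}-C_{13}=(4^{-\alpha}-6^{-\alpha})/2$. Therefore
\[
R_{12}-R_{13}\ge\frac{2^{-\alpha}-3^{-\alpha}}2=\frac\alpha2\int_2^3x^{-\alpha-1}\,dx\ge\frac\alpha{12}.
\]
By the symmetry of the cycle, every nonnegative matrix at entrywise distance less than $\alpha/24$ from $R$ has positive tetrad defect. This proves $\Phi_\alpha>0$ and the lower bound in~\eqref{eq:haus} for $n=4$. For larger $n$, append independent nodes (Appendix~\ref{app:real}).

\subsection{The Least Order}

For a correlation matrix $R$, let $\underline\alpha(R):=\inf\{\alpha>0:R\in\cR_\alpha(n)\}$. Since the classes are nested, the observed correlations can only bound the order from below, and $\underline\alpha(R)$ is the best such bound.

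\begin{corollary}
For $n\ge4$, the range of $\underline\alpha$ is $[0,1]\cup\{\infty\}$. It vanishes exactly on $\cT(n)$ and is finite exactly on $\CP(n)$.
\end{corollary}

This follows from Theorem~\ref{thm:main}, because a maximizer of $\Phi$ over $\cR_\alpha(4)$ has least order $\alpha$ for each $\alpha\in(0,1]$.

\section{Concluding Remarks}

A learned covariance power can be interpreted in two different regimes. Above order one, a distinction between orders based on the observed correlations needs an assumption on the latent network. Up to order one, the correlations alone can certify a lower bound on the order.

Our constructions use unbounded weights, many latent nodes and small $\kappa$, so restricting these may make more orders distinguishable. For $0<\alpha<1$ we have not obtained a complete list of inequalities describing $\cR_\alpha(n)$. The constants $25$ and $K$ are not optimized, and our value of $K$ is large.

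\appendix

\section{Preliminary Formalism}

\subsection{Notation}

We write $\mathbf e_i$ for the canonical basis vectors and $\one_{\mathcal B}$ for the indicator vector of a set. For a model and nodes $i,j$, put
\[
g_i:=G_{ii},\qquad r_{ij}:=\frac{G_{ij}}{\sqrt{g_ig_j}},\qquad \epsilon_i:=\frac{(tg_i)'}{g_i}.
\]
These are functions of $t$, and $0<r_{ij}<1$ for $i\ne j$. By the spectral theorem,
\begin{equation}\label{eq:spec}
g_i(t)=\sum_l\frac{p_l}{\lambda_l+t},\qquad (tg_i)'=\sum_l\frac{p_l\lambda_l}{(\lambda_l+t)^2},\qquad p_l\ge0,\ \lambda_l>0.
\end{equation}
Thus $g_i$ decreases, $tg_i$ increases, and
\begin{equation}\label{eq:harnack}
\left|\frac{d\log\epsilon_i}{d\log t}\right|\le2 .
\end{equation}

\paragraph{Stieltjes matrices.}
A Stieltjes matrix $M$ is a positive multiple of $I-P$, where $P\ge0$ has spectral radius below one. The binomial series shows that $M^{-\beta}\ge0$ for $\beta>0$, and that $M^\beta$ is Stieltjes for $0<\beta\le1$. It follows that the entries of $(M+tI)^{-1}$ are nonnegative, nonincreasing and convex in $t\ge0$, and that Schur complements of $M$ are Stieltjes.

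If $X=M^{-1}$ and $j,k\ne i$, then $X_{jk}-X_{ij}X_{ik}/X_{ii}$ is an entry of the inverse of $M$ with node $i$ deleted. It is therefore nonnegative. This proves~\eqref{eq:pp} and also
\begin{equation}\label{eq:ppt}
r_{jk}(t)\ge r_{ij}(t)\,r_{ik}(t).
\end{equation}

We use one fact about complete Bernstein functions~\cite[Chapter~6]{ssv}. Let $\phi$ be holomorphic on $\mathbb C\setminus(-\infty,0]$, positive on $(0,\infty)$, and have nonnegative imaginary part on the upper half-plane. Then $\phi(x)=a+bx+\int\frac{x}{x+t}\,\sigma(dt)$ with $a,b\ge0$ and a positive measure $\sigma$ on $(0,\infty)$. Consequently $\phi(M)$ is Stieltjes whenever $M$ is.

\subsection{Auxiliary Bounds}

\begin{lemma}[Two-node reduction]\label{lem:two}
Fix $i\ne j$. Write $r=r_{ij}$ and $\hat g_j=(1-r^2)g_j$. There is a positive nonincreasing function $c=c_{ij}$ for which the following hold.
\begin{enumerate}
\item[(a)] The function $\hat g_j$ has the same form as $g_i$ in~\eqref{eq:spec}, and
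\[
\frac{G_{ij}}{g_i}=c\,\hat g_j,\qquad \frac r{1-r^2}=c\sqrt{g_ig_j}.
\]
In particular, $G_{ij}/g_i$ and $r$ are nonincreasing.
\item[(b)] $G_{ij}\le\min\{g_i,g_j\}$ and $g_i+g_j-2G_{ij}\le1/c$.
\item[(c)] At any $t$ where $g_j\le g_i$, we have $\min\{r,1-r\}\le3\epsilon_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal U=\{i,j\}$ and let $\mathcal Z$ be its complement. The Schur complement formula gives
\[
\Lambda(t):=(G_{\mathcal U})^{-1}=\cL_{\mathcal U}+tI-A_{\mathcal U\mathcal Z}(\cL_{\mathcal Z}+tI)^{-1}A_{\mathcal Z\mathcal U}.
\]
The entries of $\Lambda$ are concave in $t$, and $c:=-\Lambda_{ij}$ is positive and nonincreasing. Also, $\hat g_j=1/\Lambda_{jj}$ is a diagonal entry of the resolvent of $\cL$ with node $i$ deleted. Inverting the $2\times2$ matrix gives (a).

With $\mathbf k=(\cL+tI)\one\ge0$ we have
\[
\Lambda\one=\mathbf k_{\mathcal U}+A_{\mathcal U\mathcal Z}(\cL_{\mathcal Z}+tI)^{-1}\mathbf k_{\mathcal Z}\ge0 .
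\]
Hence $c\le\min\{\Lambda_{ii},\Lambda_{jj}\}$, and $\Lambda\succeq c\,\mathbf u\mathbf u^\top$ for $\mathbf u=(1,-1)^\top$. This gives (b).

By concavity, $(\Lambda-t\Lambda')\one\ge\Lambda(0)\one\ge0$. The off-diagonal entry of $\Lambda-t\Lambda'$ is $-(c-tc')\le-c$. Therefore $\Lambda-t\Lambda'\succeq c\,\mathbf u\mathbf u^\top$. Since $(tG_{\mathcal U})'=G_{\mathcal U}(\Lambda-t\Lambda')G_{\mathcal U}$, we obtain
\[
\epsilon_ig_i\ge c\,(g_i-G_{ij})^2 .
\]
If $g_j\le g_i$, then $G_{ij}\le rg_i$ and $cg_i\ge r/(1-r^2)$. Thus $\epsilon_i\ge r(1-r)/(1+r)\ge\min\{r,1-r\}/3$.
\end{proof}

\paragraph{Regression slopes.}
Let $\nu$ be a probability measure with a positive density on $(0,1)$, and let $z$ denote the coordinate. Define
\[
s_\nu(q):=\Cov_\nu(q,z)/\Var_\nu(z).
\]
An \emph{increasing tilt} of $\nu$ is a probability measure proportional to $w\nu$, where $w$ is bounded, positive and nondecreasing on $(0,1)$, and $\log w\in L^1(\nu)$. Part (a) below is a known inequality, due to Lupa\c s for the uniform measure; see~\cite{lupas,bhs}. We include its short proof.

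\begin{lemma}[Slopes of convex functions]\label{lem:slope}
Let $p,q$ be continuous and convex on $[0,1]$.
\begin{enumerate}
\item[(a)] $\Cov_\nu(p,q)\ge s_\nu(q)\Cov_\nu(p,z)$.
\item[(b)] If $\mu$ is an increasing tilt of $\nu$, then $s_\mu(q)\ge s_\nu(q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=\E_\nu z$, and let $e$ be $q$ minus its regression line. Then $e$ is convex and orthogonal to affine functions. The set $\{e\le0\}$ is an interval $[a,b]$ with $a<b$, and it contains $m$ by Jensen's inequality. If $\tilde p$ is the affine function agreeing with $p$ at $a$ and $b$, then $e\,(p-\tilde p)\ge0$ everywhere. Hence $\E_\nu[ep]\ge0$, which is (a).

For (b), let $J(x)=\int_x^1e(z)(z-m)\,d\nu$. We have $J(0)=J(1)=0$, and $J(m)\ge0$ by the choice $p=(z-m)_+$. The function $J$ is nondecreasing on $[0,a]$ and $[m,b]$, and nonincreasing on $[a,m]$ and $[b,1]$. So $J\ge0$. It follows that
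\begin{equation}\label{eq:score}
\E_\nu[e\,(z-m)\,\psi]\ge0
\end{equation}
for every bounded nondecreasing $\psi$, and by truncation for every integrable one. Now let $\nu^u\propto w^u\nu$ for $0\le u\le1$, with mean $m_u$ and residual $e_u$. Differentiating the covariance and the variance gives
\[
\frac d{du}s_{\nu^u}(q)=\frac{\E_{\nu^u}[e_u\,(z-m_u)\log w]}{\Var_{\nu^u}(z)} .
\]
This is nonnegative by~\eqref{eq:score} applied to $\nu^u$.
\end{proof}

\section{Proofs of the Main Results}\label{app:proofs}

\subsection{Realizations and the Regime $\alpha\ge1$}\label{app:real}

\begin{lemma}[Realization of Stieltjes matrices]\label{lem:real}
If $M$ is an $n\times n$ Stieltjes matrix and $\alpha>0$, the correlation matrix of $M^{-\alpha}$ belongs to $\cR_\alpha(n)$.
\end{lemma}

\begin{proof}
By perturbing and rescaling $M^{-1}\one$, choose a positive integer vector $\mathbf v$ with $M\mathbf v>0$. Build a graph from groups $\mathcal V_a$ of $v_a^2$ nodes and two further nodes $o,o'$, with these weights:
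\begin{itemize}
\item $W$ between any two nodes of the same group;
\item $-M_{ab}/(v_av_b)$ between any node of $\mathcal V_a$ and any node of $\mathcal V_b$, for $a\ne b$;
\item $(M\mathbf v)_a/v_a$ between $o$ and each node of $\mathcal V_a$;
\item $\kappa^{-3}$ between $o$ and $o'$.
\end{itemize}
Let $L_0$ be the principal submatrix of $L$ on the groups, and let $Q$ be the isometry $\mathbf e_a\mapsto\one_{\mathcal V_a}/v_a$. The edges leaving $\mathcal V_a$ from any one of its nodes have total weight $M_{aa}$. Hence $L_0Q=QM$, while $L_0\succeq WI$ on the orthogonal complement of the range of $Q$.

The block of $\cL$ on $\{o,o'\}$ is at least $\kappa^{-1}I$, and the cross-block does not depend on $\kappa$. As $\kappa\to0$ we therefore have $\cL^{-1}\to L_0^{-1}\oplus0$, and so $\cL^{-\alpha}\to L_0^{-\alpha}\oplus0$. As $W\to\infty$, we have $L_0^{-\alpha}\to QM^{-\alpha}Q^\top$. Observing one node per group gives the limiting covariance $(M^{-\alpha})_{ab}/(v_av_b)$.
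\end{proof}

We may thus use arbitrary Stieltjes matrices in constructions. Taking direct sums shows that independent nodes can be appended to any $R\in\cR_\alpha(n)$.

\paragraph{Nesting and order one.}
For $\alpha<\alpha'$, the matrix $M=\cL^{\alpha/\alpha'}$ is Stieltjes and $M^{-\alpha'}=\cL^{-\alpha}$. So $\cR_\alpha(n)\subset\cR_{\alpha'}(n)$. At order one, $(C_{\cS})^{-1}$ is a Schur complement of $\cL$. Together with Lemma~\ref{lem:real}, this gives $\cR_1(n)=\IM(n)$.

\paragraph{Orders above one.}
Since $\cL^{-\alpha/2}\ge0$, we always have $\cR_\alpha(n)\subset\CP(n)$. Conversely, let $\alpha>1$ and $R=BB^\top$ with $B\ge0$. Put
\[
M=\begin{bmatrix}I&-\eta B\\-\eta B^\top&\xi I\end{bmatrix},\qquad \eta^2=\xi^{(1+\alpha)/2},\qquad\xi\to0 .
\]
Then $\eta^2/\xi\to0$, so $M$ is eventually Stieltjes, while $\eta^2\xi^{-\alpha}\to\infty$. The singular value decomposition of $B$ splits $M$ into scalar blocks and one block
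$\left[\begin{smallmatrix}1&-\eta s\\-\eta s&\xi\end{smallmatrix}\right]$
for each singular value $s>0$. This block has eigenvalues $1+o(1)$ and $\xi(1+o(1))$. The unit eigenvector of the latter has first coordinate $\eta s(1+o(1))$. Hence
\[
\xi^\alpha\eta^{-2}\,[M^{-\alpha}]_{\cS}\longrightarrow BB^\top ,
\]
and $\cR_\alpha(n)=\CP(n)$. The Gram matrix of $\mathbf e_1$, $(\mathbf e_1+\mathbf e_2)/\sqrt2$, $\mathbf e_2$ violates~\eqref{eq:pp}, so $\IM(n)\ne\CP(n)$ for $n\ge3$.

\paragraph{Latent trees have every order.}
A Gaussian tree model is built by repeatedly appending a copy of an existing variable with independent noise. We show that this operation is available, in the limit, at any order $\alpha>0$. Let $M$ be Stieltjes, let $a$ be one of its nodes, and let $j$ be a new node. Fix $s>0$ and put
\[
M'=(M\oplus0)+W\mathbf v\mathbf v^\top,\qquad\mathbf v=\mathbf e_j-\eta\,\mathbf e_a,\qquad W^{-\alpha/2}=s\eta,\qquad\eta\to0 .
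\]
The matrix $M'$ is Stieltjes and $(M')^{-1}\to M^{-1}\oplus0$. In particular, its spectrum stays above some $b>0$. For $\lambda=W\|\mathbf v\|^2$ we have $(M'-\lambda I)\mathbf v=O(\eta)$. As $\lambda\to\infty$, the divided difference $(x^{-\alpha/2}-\lambda^{-\alpha/2})/(x-\lambda)$ tends to zero uniformly in $x\ge b$. Hence
\[
(M')^{-\alpha/2}\mathbf v=\lambda^{-\alpha/2}\mathbf v+o(\eta)=s\eta\,\mathbf e_j+o(\eta).
\]
For $\mathbf y'=(M')^{-\alpha/2}\mathbf x$, the old coordinates therefore converge to the field $\mathbf y$ of $M$, and $y'_j/\eta\to y_a+sx_j$ with $x_j$ independent of $\mathbf y$. Induction over the tree, followed by closure, gives
\begin{equation}\label{eq:treesin}
\cT(n)\subset\cR_\alpha(n)\qquad\text{for every }\alpha>0.
\end{equation}

\subsection{The Three-Point Inequality}

We prove~\eqref{eq:three}. It suffices to treat actual models, because there are finitely many choices of $i$ and each defines a closed condition.

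\paragraph{Choice of the node.}
For $a\in\cS$, let $x_a>0$ be the unique solution of $\E_{\nu_a}[x_a/(x_a+t)]=\alpha$. Choose $i$ with the largest $x_i$, and rescale $A$ so that $x_i=1$. From now on we use the variable $z=1/(1+t)$, and monotonicity refers to $z$. Then
\begin{equation}\label{eq:means}
\E_{\nu_i}z=\alpha,\qquad\E_{\nu_a}z\ge\alpha\quad(a\in\cS).
\end{equation}
Let $\nu_0(dt)=\frac{\sin\pi\alpha}\pi t^{-\alpha}z\,dt$. Under $\nu_0$, the variable $z$ has the law ${\rm Beta}(\alpha,1-\alpha)$, with mean $\alpha$ and variance $\alpha(1-\alpha)/2$. The density
\[
q_a:=\frac{d\nu_a}{d\nu_0}=\frac{g_a}{zC_{aa}}
\]
is a positive combination of functions $1/(1+(\lambda-1)z)$ with $\lambda>0$. It is thus positive, continuous and convex on $[0,1]$, and $zq_a$ is increasing. By~\eqref{eq:means}, $s_{\nu_0}(q_a)\ge0$. By Lemma~\ref{lem:two}(a), both $\hat q_j:=(1-r_{ij}^2)q_j$ and $(1-r_{ij}^2)q_i$ are combinations of the same kind.

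Define the probability measures
\[
\mu_0=\frac{z\nu_0}\alpha,\qquad\mu=\frac{z\nu_i}\alpha=q_i\mu_0,\qquad\mu^+=\frac{z\mu}m,\qquad\text{where }m:=\E_\mu z .
\]
Both $\mu_0$ and $\mu$ are increasing tilts of $\nu_0$, and $\mu^+$ is an increasing tilt of $\mu$. All the tilting functions are comparable to $z$, so their logarithms are integrable. Lemma~\ref{lem:slope}(b) gives
\begin{equation}\label{eq:m}
0\le\Cov_{\mu_0}(q_i,z)=m-\frac{1+\alpha}2\le\frac12 .
\end{equation}
Fix $j,k\ne i$ and put $\delta=\max\{R_{ij},R_{ik}\}/\alpha$. We may assume $\delta\le1/25$, since otherwise~\eqref{eq:three} is trivial.

\paragraph{Reduction to convex functions.}
Let $H_j=G_{ij}/g_i$. Then $C_{ij}=C_{ii}\E_{\nu_i}H_j$, and $C_{jk}\ge C_{ii}\E_{\nu_i}[H_jH_k]$ by~\eqref{eq:ppt}. By Lemma~\ref{lem:two}(a), $H_j$ is proportional to $c_{ij}\,z\hat q_j$, and both $c_{ij}$ and $z\hat q_j$ are nondecreasing in $z$.

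The ratio $\E_{\nu_i}[H_jH_k]/\E_{\nu_i}H_j$ is the mean of $H_k$ under the law proportional to $c_{ij}z\hat q_j\nu_i$. By Chebyshev's association inequality, deleting $c_{ij}$ cannot increase it. Deleting $c_{ik}$ in the same way, we find
\begin{equation}\label{eq:reduce}
\frac{R_{jk}}{R_{ij}R_{ik}}\ \ge\ \frac{\E_{\nu_i}[z^2\hat q_j\hat q_k]}{\E_{\nu_i}[z\hat q_j]\,\E_{\nu_i}[z\hat q_k]}=\frac m\alpha\,\E_{\mu^+}[f_jf_k],\qquad f_j:=\frac{\hat q_j}{\E_\mu\hat q_j}.
\end{equation}

\begin{lemma}[Almost nonnegative slope]\label{lem:almost}
With $\gamma:=25\delta/3$, we have $(1-m)\,s_\mu(f_j)\ge-\gamma$, and likewise for $f_k$.
\end{lemma}

\begin{proof}
Write $r=r_{ij}$, $H=G_{ij}/g_i$ and $\tilde H=G_{ij}/g_j$, so that $r^2=H\tilde H$. Both factors are nondecreasing in $z$, so $\tilde H(z)H(z')\le r(\max\{z,z'\})^2\le1$. Integrating against $H(z)\tilde H(z')\,\nu_i(dz)\nu_j(dz')$ gives
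\[
\E_{\nu_i}[r^2]\;\E_{\nu_j}[r^2]\le\E_{\nu_i}[H]\;\E_{\nu_j}[\tilde H]=R_{ij}^2\le(\alpha\delta)^2 .
\]
At least one factor on the left is thus at most $\alpha\delta$.

\emph{Case 1: $\E_{\nu_j}r^2\le\alpha\delta$.} By~\eqref{eq:means},
\[
\Cov_{\nu_0}(\hat q_j,z)=\E_{\nu_j}[(1-r^2)(z-\alpha)]\ge-\alpha(1-\alpha)\delta .
\]
So the slope of $\hat q_j$ is at least $-2\delta$ under $\nu_0$, and hence also under $\mu_0$ and $\mu$. Moreover, $\E_{\mu_0}\hat q_j=\E_{\nu_j}[(1-r^2)z]/\alpha\ge1-\delta$. Lemma~\ref{lem:slope}(a) and~\eqref{eq:m} now yield
\[
\E_\mu\hat q_j=\E_{\mu_0}\hat q_j+\Cov_{\mu_0}(q_i,\hat q_j)\ge1-2\delta .
\]
Since $1-m\le1/2$, we obtain $(1-m)s_\mu(f_j)\ge-\delta/(1-2\delta)\ge-\gamma$.

\emph{Case 2: $\E_{\nu_i}r^2\le\alpha\delta$.} Then $\E_\mu r^2\le\delta$. The law $\hat\mu\propto(1-r^2)\mu\propto z(1-r^2)q_i\nu_0$ is an increasing tilt of $\nu_0$, so $s_{\hat\mu}(q_j)\ge0$. Since $f_j\mu\propto q_j\hat\mu$,
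\[
\E_\mu[(1-z)f_j]\le\E_{\hat\mu}[1-z]\le\frac{1-m}{1-\delta}.
\]
Therefore $\Cov_\mu(f_j,z)\ge-(1-m)\delta/(1-\delta)$.

It remains to bound the variance. The density of $\mu^+$ is proportional to $z^\alpha(1-z)^{-\alpha}\,zq_i$, which increases. Under $\mu^+$, the variable $1-z$ is therefore a mixture of uniform variables on intervals $[0,b]$. The mean square distance of such a variable from a number $a$ is $b^2/3-ab+a^2\ge a^2/4$. Hence
\[
\Var_\mu(z)\ge m\,\E_{\mu^+}[(z-m)^2]\ge\frac{m(1-m)^2}4\ge\frac{(1-m)^2}8 .
\]
We conclude that $(1-m)s_\mu(f_j)\ge-8\delta/(1-\delta)\ge-\gamma$.
\end{proof}

\paragraph{Conclusion.}
Since $\Var_\mu(z)\le m(1-m)$, Lemma~\ref{lem:almost} gives
\[
\E_{\mu^+}f_j=1+s_\mu(f_j)\Var_\mu(z)/m\ge1-\gamma ,
\]
and the same holds for $f_k$. If the slopes of $f_j$ and $f_k$ under $\mu^+$ have a nonnegative product, Lemma~\ref{lem:slope}(a) gives $\E_{\mu^+}[f_jf_k]\ge(1-\gamma)^2$.

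Otherwise, say $s_{\mu^+}(f_j)<0<s_{\mu^+}(f_k)$. Lemma~\ref{lem:slope}(b) gives $s_{\mu^+}(f_j)\ge-\gamma/(1-m)$. Since $\E_{\mu^+}z\ge m$, we also have $0<\Cov_{\mu^+}(f_k,z)\le(1-m)\E_{\mu^+}f_k$. By Lemma~\ref{lem:slope}(a) and $\gamma\le1/3$,
\[
\E_{\mu^+}[f_jf_k]\ge(\E_{\mu^+}f_j-\gamma)\,\E_{\mu^+}f_k\ge(1-2\gamma)(1-\gamma).
\]
In both cases $\E_{\mu^+}[f_jf_k]\ge1-3\gamma=1-25\delta$. Substituting this and~\eqref{eq:m} into~\eqref{eq:reduce} proves Theorem~\ref{thm:three}.\qed

\subsection{Uniform Tree Approximation}

\paragraph{Clusters at one scale.}
Let $d_t(i,j)=-\log r_{ij}(t)$. By~\eqref{eq:ppt} this is a metric. By Lemma~\ref{lem:two}(a) it is nondecreasing in $t$, and for $i\ne j$,
\begin{equation}\label{eq:sinh}
\sinh d_t(i,j)=\frac1{2c_{ij}\sqrt{g_ig_j}} .
\end{equation}
Put $t_\ell=25^\ell$ for $\ell\in\mathbb Z$. Call node $i$ \emph{steady at level $\ell$} if $\epsilon_i\le0.01$ throughout $[t_{\ell-1},t_\ell]$. By Lemma~\ref{lem:two}(c) and continuity, two steady nodes have either $r_{ij}\le0.03$ throughout this interval or $r_{ij}\ge0.97$ throughout it. In the second case we say they are \emph{linked at level $\ell$}. Since $0.97^2>0.03$, being linked is an equivalence relation on the steady nodes.

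\paragraph{Merging across scales.}
Let $\mathcal P_\ell$ be the partition of all nodes generated by the links at levels $\ge\ell$. It becomes coarser as $\ell$ decreases.

\begin{lemma}[Clusters stay small]\label{lem:diam}
Every block of $\mathcal P_\ell$ has diameter at most $0.3$ in $d_{t_\ell}$ and at most $0.1$ in $d_{t_{\ell-1}}$.
\end{lemma}

\begin{proof}
For large $\ell$ all blocks are singletons, because $r_{ij}(t)\to0$ as $t\to\infty$ for $i\ne j$. We proceed by downward induction.

A block of $\mathcal P_{\ell+1}$ has $d_{t_\ell}$-diameter at most $0.1$, so those of its nodes that are steady at level $\ell$ are all linked. A block of $\mathcal P_\ell$ is therefore of one of two kinds. It may be an old block with no steady node, and then both bounds are immediate. Otherwise it is the union of the old blocks that meet one linked class. That class has diameter at most $-\log0.97<0.1$, which gives the first bound.

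Fix a node $b$ in the class. Every node $i$ of the block has $d_{t_\ell}(i,b)\le0.2$. Since $b$ is steady, $g_b(t_{\ell-1})\ge25^{0.99}g_b(t_\ell)$. The functions $c_{ib}$ and $g_i$ are nonincreasing, so~\eqref{eq:sinh} gives
\[
d_{t_{\ell-1}}(i,b)\le25^{-0.495}\sinh(0.2)<0.05 .
\]
This gives the second bound.
\end{proof}

\paragraph{Pointwise approximation.}
For $t\in(t_{\ell-1},t_\ell]$, define
\[
V(t):=\sum_{\mathcal B\in\mathcal P_\ell}\Big(\min_{a\in\mathcal B}g_a(t)\Big)\one_{\mathcal B}\one_{\mathcal B}^\top .
\]
We claim that, for $i\ne j$,
\begin{equation}\label{eq:pointwise}
|G_{ij}-V_{ij}|\le62500\,(\epsilon_i+\epsilon_j)\sqrt{g_ig_j}.
\end{equation}

Suppose first that $i,j$ lie in different blocks, so $V_{ij}=0$. If both are steady, then $r_{ij}\le0.03$, and Lemma~\ref{lem:two}(c) gives $r_{ij}\le3(\epsilon_i+\epsilon_j)$. If one is not steady, then~\eqref{eq:harnack} gives $\epsilon_i+\epsilon_j\ge0.01/25^2$ throughout the interval, and $r_{ij}\le1$ suffices.

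Suppose next that $i,j$ lie in the same block, and let $a$ attain the minimum there. By Lemma~\ref{lem:diam}, all values of $r$ within the block exceed $1/2$. Since $g_a\le\min\{g_i,g_j\}$, Lemma~\ref{lem:two}(c) gives
\[
1-r_{ia}\le3\epsilon_i,\qquad1-r_{ja}\le3\epsilon_j,\qquad1-r_{ij}\le3(\epsilon_i+\epsilon_j).
\]
Lemma~\ref{lem:two}(b) gives $g_a\ge r_{ia}^2g_i$ and $g_a\ge r_{ja}^2g_j$, so $g_a\ge r_{ia}r_{ja}\sqrt{g_ig_j}$. Thus both $V_{ij}/\sqrt{g_ig_j}$ and $r_{ij}$ lie in $[1-3(\epsilon_i+\epsilon_j),1]$. This proves~\eqref{eq:pointwise}.

\paragraph{Integration.}
Integrate by parts, noting that $t^{1-\alpha}\sqrt{g_ig_j}$ vanishes at $0$ and at $\infty$, and then apply Cauchy--Schwarz:
\[
\big\langle(\epsilon_i+\epsilon_j)\sqrt{g_ig_j}\big\rangle=2\big\langle(t\sqrt{g_ig_j})'\big\rangle=2\alpha\big\langle\sqrt{g_ig_j}\big\rangle\le2\alpha\sqrt{C_{ii}C_{jj}} .
\]
The matrix $\langle V\rangle$ is ultrametric, because the partitions are nested. Its diagonal is at most that of $C$. Raising the diagonal to that of $C$ adds only singleton sets, and gives~\eqref{eq:tree} with $K=125000$.

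To see that the correlation matrix of $U=\sum u_{\mathcal B}\one_{\mathcal B}\one_{\mathcal B}^\top$ is a latent tree matrix, take independent standard normal variables $\zeta_{\mathcal B}$. The sums $\sum_{\mathcal B'\supseteq\mathcal B}\sqrt{u_{\mathcal B'}}\,\zeta_{\mathcal B'}$ form a Gaussian Markov process on the inclusion forest, and their values at the singletons have covariance $U$. Restricting to $\cS$ and taking closures gives the upper bound in~\eqref{eq:haus}. This proves Theorem~\ref{thm:tree}.\qed

Together with~\eqref{eq:treesin}, it also proves $\bigcap_{\alpha>0}\cR_\alpha(n)=\cT(n)$.

\subsection{Strictness with Four Observed Nodes}

Fix $0<\alpha<\alpha'\le1$. We know from Section~\ref{sec:four} that $\Phi_\alpha>0$, and we now prove $\Phi_{\alpha'}>\Phi_\alpha$. All brackets and scale distributions refer to the order $\alpha$.

\begin{lemma}[Decorrelation at large scales]\label{lem:tail}
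Let $i\ne j$, $\tau>0$ and $F=\max\{\nu_i[\tau,\infty),\nu_j[\tau,\infty)\}$. Then
\[
(1-R_{ij})\,r_{ij}(\tau)\le\frac F{1-\alpha}.
\]
\end{lemma}

\begin{proof}
Since $tg_a$ increases, $\frac{\sin\pi\alpha}\pi\tau^{1-\alpha}g_a(\tau)\le\alpha FC_{aa}$ for $a=i,j$. For $t\le\tau$, Lemma~\ref{lem:two} gives
\[
(g_i+g_j-2G_{ij})(t)\le\frac1{c_{ij}(\tau)}\le\frac{\sqrt{g_i(\tau)g_j(\tau)}}{r_{ij}(\tau)} .
\]
For $t>\tau$, bound the left side by $g_i+g_j$. Integration yields
\[
C_{ii}+C_{jj}-2C_{ij}\le\frac{\alpha F\sqrt{C_{ii}C_{jj}}}{(1-\alpha)r_{ij}(\tau)}+F(C_{ii}+C_{jj}).
\]
Using $C_{ii}+C_{jj}\ge2\sqrt{C_{ii}C_{jj}}$, we get $2(1-F-R_{ij})r_{ij}(\tau)\le\alpha F/(1-\alpha)$. The claim follows from $r_{ij}\le1$.
\end{proof}

\paragraph{Removing variance at large scales.}
For $0<\eta<1$, consider
\[
f(x):=\Big\langle\Big(1-\frac{\eta t}{1+t}\Big)\frac1{x+t}\Big\rangle=x^{-\alpha}\Big(1-\eta\,\frac{x-x^\alpha}{x-1}\Big).
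\]
The function $(x-x^\alpha)/(x-1)$ is bounded and holomorphic on $\mathbb C\setminus(-\infty,0]$. Fix $\eta=\eta(\alpha,\alpha')$ so small that the last factor of $f$ has positive real part and argument at most $\pi(\alpha'-\alpha)$ in absolute value.

On the upper half-plane, the integral shows that $\operatorname{Im}f<0$. The product formula then gives $-\pi\alpha'<\arg f<0$. So $\phi=f^{-1/\alpha'}$ is a complete Bernstein function, and $\phi(\cL)$ is Stieltjes. By Lemma~\ref{lem:real}, the correlation matrix $R'$ of
\[
\phi(\cL)^{-\alpha'}=f(\cL)=C-\eta\Big\langle\frac t{1+t}\,G\Big\rangle
\]
on the four observed nodes belongs to $\cR_{\alpha'}(4)$.

\paragraph{The removed part is almost diagonal.}
Take any model with $\Phi(R)\ge\Phi_\alpha/2$. By~\eqref{eq:pp},
\[
R_{13}R_{24}\ge R_{12}^2R_{14}R_{23},\qquad R_{13}R_{24}\ge R_{13}^2R_{12}R_{34}.
\]
Together with the cyclic symmetry of $\Phi$, these show that $\Phi(R)\le1-R_{ij}^2$ for all $i\ne j$. Hence $1-R_{ij}\ge\Phi_\alpha/4$.

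Let $E_{ij}=\langle\frac t{1+t}G_{ij}\rangle/\sqrt{C_{ii}C_{jj}}$, so that $E_{ii}=\E_{\nu_i}[t/(1+t)]$. Given $\delta\in(0,1)$, rescale $A$ so that $\max_{i\le4}E_{ii}=\delta$, and put $\tau=\sqrt\delta$. Markov's inequality gives $\nu_i[\tau,\infty)\le2\sqrt\delta$. By Lemma~\ref{lem:tail},
\[
r_{ij}(t)\le\frac{8\sqrt\delta}{(1-\alpha)\Phi_\alpha}\qquad(t\ge\tau,\ i\ne j).
\]
Since $tg_i$ increases, we also have
\[
\int_0^\tau\frac{t^{1-\alpha}g_i}{1+t}\,dt\le\frac{\tau^{1-\alpha}}{1-\alpha}\,g_i(1),\qquad\int_1^\infty\frac{t^{1-\alpha}g_i}{1+t}\,dt\ge\frac{g_i(1)}2 .
\]
Apply Cauchy--Schwarz separately on $(0,\tau)$ and $(\tau,\infty)$. For $i\ne j$ this gives
\[
E_{ij}\le\frac\delta{1-\alpha}\Big(2\delta^{(1-\alpha)/2}+\frac{8\sqrt\delta}{\Phi_\alpha}\Big).
\]
Fix $\delta$, depending only on $\alpha$, so that the right side is at most $\delta\Phi_\alpha/32$.

\paragraph{Conclusion.}
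The entries of $R-\eta E$ are nonnegative, so
\[
\Phi(R-\eta E)\ge\Phi(R)-\eta\delta\Phi_\alpha/16\ge\Phi_\alpha/4 .
\]
Each product in $\Phi$ contains each of the four indices once. Normalizing the diagonal therefore multiplies $\Phi$ by $\prod_{i\le4}(1-\eta E_{ii})^{-1/2}\ge1+\eta\delta/2$. Hence
\[
\Phi(R')\ge\Phi(R-\eta E)+\eta\delta\Phi_\alpha/8\ge\Phi(R)+\eta\delta\Phi_\alpha/16 .
\]
The numbers $\eta$ and $\delta$ do not depend on the model. Letting $\Phi(R)\to\Phi_\alpha$ gives $\Phi_{\alpha'}\ge(1+\eta\delta/16)\Phi_\alpha>\Phi_\alpha$.

Thus $\cT(4)\subsetneq\cR_\alpha(4)\subsetneq\cR_{\alpha'}(4)$. Appending independent nodes extends both strict inclusions to every $n\ge4$, which completes the proof of Theorem~\ref{thm:main}.\qed

\end{document}
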